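# A short proof of the almost sure rates in local Hölder exponent estimation

Claude

*Autonomous unpublished manuscript*

**Running head:** Hölder exponent estimation without coupling

**Abstract:** Blanke (2004) obtained almost sure rates for increment-based estimators of the local Hölder exponent of a strongly mixing process observed over $[0,T_n]$. We give a short, self-contained proof that uses no coupling and no inequality for independent variables. It rests on a version of Markov's inequality for products of bounded, nonnegative, mixing factors.

Suppose that the mixing coefficients are $O(u^{-b})$ and that $T_{n+1}-T_n$ is bounded below by a positive constant. The centered $k$-th power variation then tends to zero almost surely if the normalized increments have bounded moments of order $k\nu$, with $\nu>2$ and $b>\nu/(\nu-2)$. It does so at rate $\sqrt{\ln T_n/T_n}$ if they have bounded moments of order $kp$, with $p>4$ and $b>3p/(p-4)$. These assumptions are weaker than Blanke's. Under her conditions on the bias, the rates of the estimators follow.

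**MSC 2000:** 62G05, 62G20, 62M99, 60G17, 60E15

**Keywords:** Hölder exponent, strong mixing, deviation inequality, continuous time.

## 1 Introduction

The regularity of a sample path can be estimated by comparing its increments at two small lags. For Gaussian processes, see Istas and Lang (1997) and Kent and Wood (1997). Blanke (2002, 2004) extended the method to processes that need not be Gaussian.

The main results of Blanke (2004) are an almost sure bound for power variations (her Theorems 2.1 and 2.2) and the resulting rate of the estimator (her Theorem 3.2). Her proof truncates the increments, forms blocks, replaces the blocks by independent copies with the coupling of Rio (1995), and applies Bernstein's inequality. The shortest alternative known to us is to quote the Fuk–Nagaev inequality of Rio (2017, Theorem 6.2), whose own proof follows the same plan.

We keep only the blocks. If $U\ge0$ depends on the past and $\xi\ge 0$ is the next factor in a Chernoff product, then

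$$\min(1,U\xi)\le \min(1,U)+U\mathbf 1_{\{U<1\}}(\xi-1). \tag{1.1}$$

Indeed, the right side equals $U\xi$ if $U<1$, and $1$ otherwise. The coefficient of $\xi-1$ lies in $[0,1]$, however large $U$ may be. A bounded factor with mean at most one therefore costs a single covariance of bounded variables, and these costs add up. This gives one deviation bound that covers both consistency and rates, under geometric or arithmetic mixing.

The framework is as follows. The process $\{X_t,\ t\in\mathbb R\}$ is measurable, takes values in $(\mathbb R^d,\|\cdot\|)$, and need not be stationary. It is observed over $[0,T_n]$, where $T_{n+1}-T_n\ge a>0$. The lags $\delta_n>0$ are deterministic and tend to $0$. We fix $\gamma>0$ and $k\ge1$, write $\|\cdot\|_p$ for the norm of $L^p(P)$, and put $\varepsilon_n=\sqrt{\ln T_n/T_n}$.

Section 2 states the results on power variations and Section 3 those on the estimators. Section 4 compares the argument with earlier ones. All proofs are in Section 5.

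## 2 Preliminary results

For $h>0$ and $\ell\in\mathbb N^*$, let

$$Y^h_t=\frac{\|X_{t+h}-X_t\|^k}{h^{k\gamma}},\qquad S_{n,\ell}=\frac1{T_n-\ell\delta_n}\int_0^{T_n-\ell\delta_n}Y_t^{\ell\delta_n}\,dt .$$

For a fixed $h_0>0$, set $\mu_p=\sup_{0<h\le h_0}\sup_{t\ge0}\|Y^h_t\|_p$.

For $u>0$, let $\alpha(u)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $t$, all $A\in\sigma(X_s,s\le t)$ and all $B\in\sigma(X_s,s\ge t+u)$. We assume throughout that, for some $b,c>0$,

$$\alpha(u)\le c\,u^{-b},\qquad u>0. \tag{2.1}$$

A geometrically mixing process satisfies (2.1) for every $b$.

**Theorem 2.1**

(a) *If $\mu_\nu<\infty$ for some $\nu>2$ with $b>\nu/(\nu-2)$, then $S_{n,\ell}-ES_{n,\ell}\to0$ a.s.*

(b) *If in addition $\mu_p<\infty$ for some $p>4$ with $b>3p/(p-4)$, then*

$$\limsup_{n\to\infty}\varepsilon_n^{-1}|S_{n,\ell}-ES_{n,\ell}|\le C_1:=2\sigma\quad\text{a.s.},$$

*where*

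$$\sigma^2=\frac{2\nu}{\nu-2}\,\mu_\nu^2\int_0^\infty\alpha(u)^{1-2/\nu}du<\infty .$$

Blanke's Theorems 2.1 and 2.2 are the following special cases.

**Theorem 2.2**

(a) *The conclusion of Theorem 2.1(a) holds if $\mu_\nu<\infty$ for some $\nu>2$, and the mixing is either geometric or satisfies (2.1) with $b>(\nu+2)/(\nu-2)$.*

(b) *Suppose that, for some $a_0>0$,*

$$M:=\sup_{0<h\le h_0}\sup_{t\ge0}E\exp\big(a_0\|X_{t+h}-X_t\|/h^\gamma\big)<\infty. \tag{2.2}$$

*Then the conclusion of Theorem 2.1(b) holds with any $\nu>2$ under geometric mixing, and with $\nu=4$ under (2.1) with $b>3$.*

**Remarks:**

- As in Blanke's proofs, the moment conditions concern the normalized increments and are uniform over small lags.
- The constant $C_1$ does not depend on $\ell$. The proof gives $2\sqrt v$ for any $v$ that bounds the variance of the block integrals per unit length. Bernstein's inequality gives the same value in Blanke's formula (5.6), so nothing is lost in the constant.

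For the bias we use the hypotheses of Blanke's Lemma 2.1. Write

$$\frac1{T_n}\int_0^{T_n}EY_t^{\ell\delta_n}dt=m_k+R_{n,\ell},\qquad m_k>0 .$$

The two conditions, required for each $\ell$ in use, are:

- **(B1)** $R_{n,\ell}\to0$;
- **(B2)** $R_{n,\ell}\sim b_k(\ell\delta_n)^\beta$, for constants $b_k>0$ and $\beta>0$.

## 3 Estimation of $\gamma$

All the estimators below are Blanke's. They are functions of the observable quantities

$$Q_{n,\ell}=\frac1{T_n-\ell\delta_n}\int_0^{T_n-\ell\delta_n}\|X_{t+\ell\delta_n}-X_t\|^kdt .$$

### 3.1 Estimators with one lag

Let $\tilde\gamma_n=\ln Q_{n,\ell}/(k\ln(\ell\delta_n))$.

**Theorem 3.1** *Under (B1) and the assumptions of Theorem 2.1(a), $k\ln(1/\delta_n)(\gamma-\tilde\gamma_n)\to\ln m_k$ a.s.*

### 3.2 Estimators with two lags

For $\ell_1<\ell_2$, let

$$\hat\gamma_n=\frac{\ln(Q_{n,\ell_2}/Q_{n,\ell_1})}{k\ln(\ell_2/\ell_1)},\qquad D=km_k\ln(\ell_2/\ell_1),\qquad B=b_k(\ell_2^\beta-\ell_1^\beta).$$

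**Theorem 3.2**

(a) *Under (B1) and the assumptions of Theorem 2.1(a), $\hat\gamma_n\to\gamma$ a.s.*

(b) *Under (B2) and the assumptions of Theorem 2.1(b),*

$$|D(\hat\gamma_n-\gamma)-B\delta_n^\beta|\le 2C_1\varepsilon_n+o(\varepsilon_n+\delta_n^\beta)\quad\text{a.s.} \tag{3.1}$$

*In particular, if $\delta_n^\beta=o(\varepsilon_n)$, then $\limsup\varepsilon_n^{-1}|\hat\gamma_n-\gamma|\le 2C_1/D$ a.s.*

(c) *Under (B2) and the assumptions of Theorem 2.1(b), if $\varepsilon_n=O(\delta_n^\beta)$, then $\delta_n^{-\beta}(\hat\gamma_n-\gamma)\to B/D$ a.s.*

**Remarks:**

- Part (c) implies Blanke's upper bound $b_k(\ell_1^\beta+\ell_2^\beta)/D$.
- In the copy of her paper available to us, the lag condition in (b) reads $\delta_n=O(\varepsilon_n)$. For $\beta>1$ this implies our condition. For $\beta\le1$ it cannot be sufficient, as one sees by taking $\delta_n=K\varepsilon_n$ with $K$ large in (c). Her proof balances the bias against the stochastic term, so we take $\delta_n^\beta=o(\varepsilon_n)$ to be the intended condition. The bound (3.1) holds for every choice of $\delta_n\to0$.

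### 3.3 Estimation of $\beta$

Let $\hat\gamma_n'$, $D'$ and $B'$ correspond to a second triple $(\ell_3,\ell_4,k')$. Put $\hat\beta_n=\ln|\hat\gamma_n-\hat\gamma_n'|/\ln\delta_n$, with $\ln0=-\infty$.

**Theorem 3.3** *If both triples satisfy the assumptions of Theorem 3.2(c) with the same $\beta$, then*

$$\ln(1/\delta_n)(\beta-\hat\beta_n)\to\ln|B/D-B'/D'|\quad\text{a.s.}$$

## 4 Discussion

### 4.1 Comparison with earlier proofs

Applied to integrals over unit intervals, Rio's Fuk–Nagaev inequality gives Theorem 2.1 up to the value of the constant. The thresholds on $b$, and the exponent $\kappa$ in Lemma 5.2, are those of his inequality. We claim only the proof as new.

The coupling proofs need a recentered truncation of the process and an estimate of its remainder. They also need independent blocks, constructed on an enlarged probability space, and an exponential inequality for those blocks. Here these steps are replaced by (1.1) and a second-order Taylor bound.

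Coupling has been avoided before, by longer arguments. Dedecker and Merlevède (2016) combine a martingale approximation with a Rosenthal inequality. Dedecker, Merlevède and Rio (2023) use a fourth-order Lindeberg expansion for bounded sequences. Both papers treat stationary sequences under dependence conditions weaker than strong mixing, which we do not address. Merlevède, Peligrad and Rio (2009) estimate Laplace transforms by a Cantor-type construction, under geometric mixing.

### 4.2 Origin of the ingredients

Removing the factors of a product one at a time, at an additive cost in $\alpha$, goes back to Volkonskii and Rozanov (1959). Panraksa (2026, Theorem 3.3) is a recent instance. In those arguments the factors are bounded by $1$. For $q$ factors bounded by $K>1$, the same argument gives an error of order $K^q\alpha$, which is useless under arithmetic mixing. Lemma 5.1 reduces the error in the tail bound to $qK\alpha$. It is modelled on the proof of Ville's inequality for nonnegative supermartingales, and we have not seen it in the literature.

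The other ingredients are classical. Alternating blocks are due to Bernstein, and capping the summands in a Chernoff bound is the device of Fuk and Nagaev (1971). Lemma 5.3 is the inequality of Davydov (1968), proved from Hoeffding's identity as in Rio (2017, Chapter 1). The geometric grids of Section 5.5 are familiar from the law of the iterated logarithm.

## 5 Proofs

We use two consequences of Fubini's theorem. The first is Hoeffding's identity: for nonnegative $U,V\in L^2$,

$$\operatorname{Cov}(U,V)=\int_0^\infty\!\!\int_0^\infty\operatorname{Cov}(\mathbf 1_{\{U>y\}},\mathbf 1_{\{V>z\}})\,dy\,dz. \tag{5.1}$$

The second concerns measurability. Let $V=\int_IZ_t\,dt$, where $\int_IE|Z_t|\,dt<\infty$ and every $Z_t$ is $\mathcal G$-measurable. Then $E(VW)=E(V\,E(W|\mathcal G))$ for all bounded $W$, so $V$ is a.s. equal to a $\mathcal G$-measurable variable.

We say that a measurable process $Z$ has *range $h$* if each $Z_t$ is $\sigma(X_s,\ t\le s\le t+h)$-measurable.

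### 5.1 Proof of Theorem 2.1

#### 5.1.1 Markov's inequality for a mixing product

**Lemma 5.1** *Let $\xi_1,\dots,\xi_q$ take values in $[0,K]$, with $E\xi_j\le1$. Suppose that, for each $j$, $|P(A\cap B)-P(A)P(B)|\le\alpha$ for all $A\in\sigma(\xi_1,\dots,\xi_{j-1})$ and $B\in\sigma(\xi_j)$. Then, for $x>0$,*

$$P(\xi_1\cdots\xi_q\ge e^x)\le e^{-x}+qK\alpha .$$

*Proof.* Put $U_j=e^{-x}\xi_1\cdots\xi_j$ and $W_j=U_{j-1}\mathbf 1_{\{U_{j-1}<1\}}\in[0,1]$. By (1.1), the bound $E\xi_j\le1$ and (5.1),

$$E\min(1,U_j)-E\min(1,U_{j-1})\le E[W_j(\xi_j-1)]\le\operatorname{Cov}(W_j,\xi_j)\le K\alpha .$$

Sum over $j$, and use $U_0=e^{-x}$ and $P(U_q\ge1)\le E\min(1,U_q)$. ∎

#### 5.1.2 Evaluation of the deviation

**Lemma 5.2** *Let $Z$ be a centered process with range $1/2$, defined on an interval $J$ of length at most $T$. Suppose that $\|Z_t\|_p\le m$ for all $t$, where $p\ge2$, and that $E(\int_IZ_t\,dt)^2\le v|I|$ for every interval $I\subset J$. Then, for $\theta>1$, $x>0$ and $1/T\le\lambda\le1$,*

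$$P\left(\Big|\int_JZ_t\,dt\Big|>\frac{2x}\lambda+\frac{\theta v\lambda T}2\right)\le4e^{-x}+CT\lambda^\kappa,\qquad\kappa=\frac{p(b+1)}{p+b},$$

*where $C$ depends only on $\theta,p,m,b,c$.*

*Proof.* Let $r=\lambda^{-p/(p+b)}$, so that $1\le r\le T$ and $(\lambda r)^p=r^{-b}$. Cut $J$ into $q\le2T/r$ consecutive intervals $I_j$ of length $r$, the last one possibly shorter. Put

$$V_j=\lambda\int_{I_j}Z_t\,dt,\qquad \xi_j^\pm=\min(e^{\pm V_j},\theta)\,e^{-\theta EV_j^2/2}\in[0,\theta].$$

For every real $y$ we have $\min(e^y,\theta)\le1+y+\theta y^2/2$. This is Taylor's formula for $y\le\ln\theta$, and beyond that point only the right side increases. Since $EV_j=0$, it follows that $E\xi_j^\pm\le1$.

Blocks whose indices have the same parity depend on portions of $X$ separated by at least $r-1/2\ge r/2$. Apply Lemma 5.1 to each parity and each sign. All four products are less than $e^x$, except on an event of probability at most $4e^{-x}+2q\theta\alpha(r/2)$.

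By the inequalities of Markov and Minkowski, $\max_j|V_j|\le\ln\theta$ except on an event of probability at most $q(m\lambda r/\ln\theta)^p$.

Outside these two events no cap is active. Taking logarithms of the products gives

$$\lambda\Big|\int_JZ_t\,dt\Big|\le\Big|\sum_{j\text{ odd}}V_j\Big|+\Big|\sum_{j\text{ even}}V_j\Big|\le2x+\frac\theta2\sum_jEV_j^2\le2x+\frac{\theta v\lambda^2T}2 .$$

Finally, $q\alpha(r/2)$ and $q(\lambda r)^p$ are both $O(Tr^{-1-b})=O(T\lambda^\kappa)$. ∎

#### 5.1.3 Evaluation of the variance

**Lemma 5.3** *If $Y\ge0$ has range $h$ and $\|Y_t\|_\nu\le m$ for all $t$, where $\nu>2$, then for every bounded interval $I$,*

$$\operatorname{Var}\int_IY_t\,dt\le\frac{2\nu}{\nu-2}\,m^2\Big(h+\int_0^\infty\alpha(u)^{1-2/\nu}du\Big)|I| .$$

*Proof.* For $s\le t$, put $\bar\alpha=\alpha(t-s-h)$, with $\alpha=1$ on $]-\infty,0]$. Since $|\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B)|\le\min(P(A),P(B))$, the integrand of (5.1) for the pair $Y_s,Y_t$ is at most $\min\{\bar\alpha,(m/\max(y,z))^\nu\}$. Hence

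$$\operatorname{Cov}(Y_s,Y_t)\le\int_0^\infty2w\min\{\bar\alpha,(m/w)^\nu\}\,dw=\frac\nu{\nu-2}\,m^2\bar\alpha^{1-2/\nu}.$$

Integrate over $s\le t$ in $I$ and multiply by $2$. ∎

#### 5.1.4 Proof of parts (a) and (b)

We have $\sigma<\infty$ because $b(1-2/\nu)>1$. Fix $\theta>1$ and $v>\sigma^2$, and write $h=\ell\delta_n$ and $T=T_n-h$.

By Lemma 5.3, for large $n$ the process $Z=Y^h-EY^h$ satisfies the assumptions of Lemma 5.2 on $[0,T]$, with $m=2\mu_p$. In part (a) we take $p=\nu$. With $x=\theta\ln T$ we obtain

$$P\left(|S_{n,\ell}-ES_{n,\ell}|>\theta\Big(\frac{2\ln T}{\lambda T}+\frac{v\lambda}2\Big)\right)\le4T^{-\theta}+CT\lambda^\kappa. \tag{5.2}$$

Since $T_n$ grows at least linearly, $\sum_nT_n^{-s}<\infty$ for every $s>1$.

(a) The condition $b>\nu/(\nu-2)$ says that $\kappa>2$. Take $\lambda=(\ln T)^2/T$. The right side of (5.2) is summable in $n$ and the threshold tends to $0$. The Borel–Cantelli lemma gives the result.

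(b) The condition $b>3p/(p-4)$ says that $\kappa>4$. Take $\lambda=2\sqrt{\ln T/(vT)}$. The right side is again summable, and the threshold equals $2\theta\sqrt{v\ln T/T}\sim2\theta\sqrt v\,\varepsilon_n$. Apply the Borel–Cantelli lemma, then let $\theta\downarrow1$ and $v\downarrow\sigma^2$ along sequences. ∎

### 5.2 Proof of Theorem 2.2

Part (a) holds because $(\nu+2)/(\nu-2)>\nu/(\nu-2)$. Under (2.2), we have $\mu_p^p\le a_0^{-kp}\Gamma(kp+1)M$ for every $p$. If $b>3$, then $b>3p/(p-4)$ for large $p$, and $b>\nu/(\nu-2)$ for $\nu=4$. Under geometric mixing, $b$ may be taken arbitrarily large. ∎

### 5.3 Proof of Theorems 3.1 and 3.2

Since $Q_{n,\ell}=(\ell\delta_n)^{k\gamma}S_{n,\ell}$,

$$k\ln(\ell\delta_n)(\tilde\gamma_n-\gamma)=\ln S_{n,\ell},\qquad D(\hat\gamma_n-\gamma)=m_k(\ln S_{n,\ell_2}-\ln S_{n,\ell_1}). \tag{5.3}$$

Put $e_{n,\ell}=S_{n,\ell}-ES_{n,\ell}$. As $EY_t^h\le\mu_\nu$, we have

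$$S_{n,\ell}=m_k+R_{n,\ell}+e_{n,\ell}+O(1/T_n).$$

Under (B1), Theorem 2.1(a) gives $S_{n,\ell}\to m_k>0$ a.s. The estimators are thus defined for large $n$, and (5.3) proves Theorems 3.1 and 3.2(a).

Under (B2), Theorem 2.1(b) gives $S_{n,\ell}-m_k=O(\varepsilon_n+\delta_n^\beta)$ a.s. Expanding the logarithm at $m_k$, we get

$$D(\hat\gamma_n-\gamma)=B\delta_n^\beta+e_{n,\ell_2}-e_{n,\ell_1}+o(\varepsilon_n+\delta_n^\beta)\quad\text{a.s.} \tag{5.4}$$

With Theorem 2.1(b), this proves part (b), and also part (c) when $\varepsilon_n=o(\delta_n^\beta)$. The boundary case of (c), where only $\varepsilon_n=O(\delta_n^\beta)$ is assumed, is treated in Section 5.5. ∎

### 5.4 Proof of Theorem 3.3

By definition, $\ln(1/\delta_n)(\beta-\hat\beta_n)=\ln|\delta_n^{-\beta}(\hat\gamma_n-\hat\gamma_n')|$. Apply Theorem 3.2(c) to both estimators. ∎

### 5.5 The boundary case of Theorem 3.2(c)

Blanke's proof does not treat this case, and it is not needed when $\varepsilon_n=o(\delta_n^\beta)$. The assumption $\varepsilon_n=O(\delta_n^\beta)$ gives $\ln(1/\delta_n)=O(\ln T_n)$. We show that this forces $e_{n,\ell}=o(\varepsilon_n)$ a.s., which suffices by (5.4).

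Fix $0<\eta<1$. Round $h=\ell\delta_n$ and $T=T_n-h$ down to integer powers $h'$ and $T'$ of $1+\eta$. Put $\Delta=Y^h-Y^{h'}$ and $\mathcal I(Y,J)=\int_J(Y_t-EY_t)\,dt$. Then

$$Te_{n,\ell}=\mathcal I(Y^{h'},[0,T'])+\mathcal I(Y^{h'},[T',T])+\mathcal I(\Delta^+,[0,T])-\mathcal I(\Delta^-,[0,T]).$$

If $h=h'$, then $\Delta=0$. Otherwise, for $y=(Y_t^h)^{1/k}$ and $z=(Y_t^{h'})^{1/k}$, the triangle inequality gives

$$|y-z|\le\eta^\gamma\big(Y^{h-h'}_{t+h'}\big)^{1/k}+\gamma\eta z.$$

From $|y^k-z^k|\le k(y+z)^{k-1}|y-z|$ and Hölder's inequality, we get $\|\Delta_t\|_\nu\le k2^{k-1}\mu_\nu(\eta^\gamma+\gamma\eta)$. Also $\|\Delta_t^\pm\|_p\le\mu_p$.

Apply Lemma 5.2 to each of the four terms, with $\theta=2$, length bound $L$ and $\lambda=\sqrt{x/(vL)}$. The parameters are as follows, the values of $v>0$ being supplied by Lemma 5.3.

| Term | $L$ | $x$ | $v$ |
|---|---|---|---|
| first | $T'$ | $\eta\ln T'$ | $\sigma^2+1$ |
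| second | $\eta T$ | $2\ln T$ | $\sigma^2+1$ |
| last two | $T$ | $2\ln T$ | $O(\eta^{2\gamma}+\eta^2)$ |

Since $\kappa>4$, each term is at most $3\sqrt{vLx}$ in absolute value, except with probability $4e^{-x}+O(T^{-s})$ for some $s>1$.

For the last three terms these probabilities are summable in $n$. The first term depends only on the pair $(T',h')$, and its exceptional probability is $O(T'^{-\eta})$. When $T'=(1+\eta)^j$, the lag $h'$ takes only $O(j)$ values, because $\ln(1/\delta_n)=O(\ln T_n)$. The sum over distinct pairs is therefore at most a constant times $\sum_jj(1+\eta)^{-\eta j}<\infty$.

By the Borel–Cantelli lemma, $\limsup\varepsilon_n^{-1}|e_{n,\ell}|\le C'(\sqrt\eta+\eta^\gamma)$ a.s., where $C'$ does not depend on $\eta$. Let $\eta\downarrow0$ along a sequence. ∎
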